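\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\bar\tau}

\begin{document}

\title{Tight Limits of Max/Min Stopping Rules for Asynchronous Approximate Distributed ADMM in Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AsyAD-ADMM algorithm of Jiang, Grammenos, Kalyvianaki and Charalambous averages by ratio consensus and stops averaging when a snapshot of the ratios has spread below $\epsilon$. Its optimality gap is stated to be $O(1/k)+O(\sqrt n\,\epsilon)$. We determine what such a test can certify under worst-case delays bounded by $\tb\ge1$. For every finite set of sampling times after step two that contains no $\tb+1$ consecutive steps, we construct a regular digraph of diameter two and a delay schedule under which, for every input, all nodes agree exactly on the same nonuniformly weighted average at all those times. On such a network AsyAD-ADMM is exact ADMM for a different objective, whatever $\epsilon$ is, so the stated bound is false. A window of $\tb+1$ consecutive samples does certify the average. With windows of $\ell\le\tb$ samples, $\Theta(n^{\tb+1-\ell})$ windows are necessary and sufficient to locate the average to within a third of the input range on all networks with at most $n$ nodes, for fixed $\tb$ and a fixed tolerance of at most a tenth of that range. Finally, we bound the gap of AsyAD-ADMM with the full window for convex costs with a saddle point. The bound has a term of order $kn\epsilon^2$, which is attained.
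\end{abstract}

\section{Introduction}

This paper concerns ADMM over digraphs with delayed communication, and in particular the decision to end its inner averaging loop. Without delays, the average of the inputs lies at all times between the smallest and the largest estimate held by the nodes. These two numbers can be computed by max- and min-consensus, which gives a distributed stopping rule. The rule is due to Yadav and Salapaka~\cite{yadav}. It was adapted to ratio consensus by Cady \emph{et al.}~\cite{cady} and to vector states by Melbourne \emph{et al.}~\cite{melbourne}.

Ratio consensus still converges under bounded delays~\cite{hc}, and the stopping rule has been carried over to that setting by Prakash \emph{et al.}~\cite{prakash} and by Grammenos \emph{et al.}~\cite{grammenos}. Both lengthen the time between tests, start each max/min computation from the ratios at a single instant, and prove that the algorithm stops. Jiang \emph{et al.}~\cite{jiang} call the algorithm of~\cite{grammenos} in every iteration of ADMM. Their convergence theorem relies on its output being within $\epsilon$ of the average.

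It is a classical observation that messages in transit can mislead a termination test; see Chandy and Lamport~\cite{chandy} and Savari and Bertsekas~\cite{savari}. It is also known that the extreme ratios over $\tb+1$ consecutive steps bound all later ratios~\cite[Lemma 4.1]{prakash}. These facts leave room for a shorter test that loses only a factor in $\epsilon$, or that becomes reliable after a few repetitions. We know of no earlier result that settles either possibility. We rule out both, for worst-case delays and the out-degree weights used in~\cite{jiang}. Our contributions are the following.

\begin{itemize}
\item For any finite set of sampling times after step two without $\tb+1$ consecutive steps, there is a network on which all inputs produce exact agreement on a wrong weighted average at those times (Theorem~\ref{th:exact}). AsyAD-ADMM can therefore converge to a wrong point of a least-squares problem, for every tolerance and initialization (Corollary~\ref{co:admm}). This disproves~\cite[Theorem 1]{jiang}.
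\item We give matching upper and lower bounds, of order $n^{\tb+1-\ell}$, on the number of windows of length $\ell\le\tb$ needed for constant accuracy relative to the input range, at a fixed delay bound and a fixed small relative tolerance (Theorems~\ref{th:upper} and~\ref{th:lower}). The test of~\cite{jiang} would have to pass $\Theta(n^{\tb})$ times.
\item We prove a convergence bound for AsyAD-ADMM with a window of $\tb+1$ samples, and show that its growth in $k$ is unavoidable for general convex costs (Theorem~\ref{th:rate}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation and graph theory}

The network is a strongly connected digraph on nodes $v_1,\dots,v_n$, and $D$ is its diameter or a known upper bound on it. Node $v_j$ has in-neighbors $\mathcal N_j^-$ and out-neighbors $\mathcal N_j^+$, neither of which includes $v_j$. We put $d_j=1+|\mathcal N_j^+|$. A digraph is regular if all its in-degrees and out-degrees are equal. We write $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $[m]$ for $\{1,\dots,m\}$. The index $k$ counts ADMM iterations, and $t$ counts steps of the inner loop.

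\subsection{The AsyAD-ADMM algorithm}

Node $v_i$ holds a closed proper convex function $f_i$ on $\mathbb R^p$, and the goal is to minimize $\sum_i f_i(x)$. For a penalty $\rho>0$, the iteration of~\cite{jiang} is
\begin{align}
x_i^{k+1}&=\arg\min_x\, f_i(x)+(\lambda_i^k)\T x+\tfrac\rho2\|x-z_i^k\|^2,\label{eq:x}\\
z_i^{k+1}&=\text{output at $v_i$ of the inner loop}\nonumber\\
&\qquad\text{run on the inputs } x_j^{k+1}+\lambda_j^k/\rho,\label{eq:z}\\
\lambda_i^{k+1}&=\lambda_i^k+\rho(x_i^{k+1}-z_i^{k+1}).\label{eq:l}
\end{align}
The inner loop is described in Section~\ref{sec:async}.

\section{Problem Formulation}

Stack the local variables into $X,z,\lambda\in\mathbb R^{np}$ and put $F(X)=\sum_i f_i(x_i)$. Let $g$ be the indicator function of
\[
\mathcal C=\{z:\|z_i-z_j\|\le\epsilon\text{ for all }i,j\}.
\]
As in~\cite{jiang}, the Lagrangian $L(X,z,\lambda)=F(X)+g(z)+\lambda\T(X-z)$ is assumed to have a saddle point $(X^*,z^*,\lambda^*)$. Let $\bar X^k$ and $\bar z^k$ be the means of iterates $1,\dots,k$, and define
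\begin{align*}
\Gamma^k&=L(\bar X^k,\bar z^k,\lambda^*)-L(X^*,z^*,\lambda^*),\\
R^2&=\|z^0-X^*\|^2+\|\lambda^0-\lambda^*\|^2/\rho^2 .
\end{align*}
Theorem 1 of~\cite{jiang} asserts that, for all $k$,
\begin{equation}\label{eq:claim}
\Gamma^k\le\frac{\rho R^2}{2k}+O(\sqrt n\,\epsilon).
\end{equation}
We ask how much of the inner loop must be observed to certify its output, and what bound on $\Gamma^k$ holds once the output is certified.

\section{Asynchronous Operation and Stopping Rules}\label{sec:async}

\subsection{Ratio consensus with delays}

A \emph{schedule} assigns a delay $\tau_{ji}^s\in\{0,\dots,\tb\}$ to the message sent from $v_i$ to $v_j$ at time $s\ge0$. That message \emph{arrives} at time $s+1+\tau_{ji}^s$ and is \emph{in transit} at the times strictly in between. The schedule is FIFO if no message arrives before an earlier one on the same link. Starting from an input $y^0$ and empty links, the nodes run
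\begin{equation}\label{eq:rc}
y_j^{t+1}=\frac{y_j^t}{d_j}+\sum_{v_i\in\mathcal N_j^-}\ \sum_{s:\,s+\tau_{ji}^s=t}\frac{y_i^s}{d_i}.
\end{equation}
They run the same recursion, with the same delays, for $w$ from $w^0=\one$. The ratios $\mu_j^t=y_j^t/w_j^t$ converge to the average $\mu^\star=\frac1n\sum_i y_i^0$ \cite[Lemma 2]{hc}. Vector inputs are processed coordinate by coordinate, so we discuss scalar inputs. The \emph{range} of the input is $\Delta=\max_i y_i^0-\min_i y_i^0$.

Three properties follow directly from~\eqref{eq:rc}.
\begin{itemize}
\item[(P1)] The recursion is linear with nonnegative coefficients. It conserves the sum of the node values and the messages in transit.
\item[(P2)] $\mu_j^{t+1}$ is a convex combination of $\mu_j^t$ and of ratios $\mu_i^s$ with $v_i\in\mathcal N_j^-$ and $t-\tb\le s\le t$.
\item[(P3)] Consider a \emph{token} which, whenever it is at a node $v_i$, makes a \emph{move} to a uniformly random element of $\mathcal N_i^+\cup\{v_i\}$. It either stays for one step or travels with the corresponding message. Then $y_j^t=\sum_i y_i^0\,\mathbb P_i(\text{the token is at $v_j$ at time $t$})$, where $\mathbb P_i$ refers to a token started at $v_i$.
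\end{itemize}

\subsection{Stopping rules}

For a finite set $S$ of \emph{sampling times}, let $\mu_{\max}(S)$ and $\mu_{\min}(S)$ be the extremes of $\mu_j^t$ over all nodes and all $t\in S$. Their difference is the \emph{spread} on $S$. For vector inputs, the spread is the norm of the vector of these differences.

Put $W=(1+\tb)D$. In the \emph{snapshot rule} \cite[Algorithm 2]{jiang}, each node resets its max and min variables to its current ratio at times $W,2W,\dots$, and max/min-consensus runs in between. The test at time $W$ fails by initialization. For $i\ge1$, the test at time $(i+1)W$ passes if the spread on $\{iW\}$ is below $\epsilon$. At the first pass, each node outputs its current ratio.\footnote{This is the intended behavior described in~\cite{jiang,grammenos}. It requires max/min values sent before a reset to be ignored after it. Otherwise, with all delays equal to one, the initial value $+\infty$ would circulate forever and the loop would never stop.}

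The \emph{window rule} differs only in the reset. Each node uses the extremes of its own last $\tb+1$ ratios, so that the spread on $\{iW-\tb,\dots,iW\}$ is tested. The number and size of the messages per step are unchanged.

\section{Main Results}

\subsection{Exact agreement on a wrong average}

\begin{theorem}\label{th:exact}
Let $\tb\ge1$, and let $S\subset\{3,4,\dots\}$ be a finite nonempty set containing no $\tb+1$ consecutive integers. Let $m\ge2$, and let $\theta_1,\dots,\theta_m$ be positive rationals with sum one. There exist a regular digraph of diameter two, a partition of its nodes into $m$ groups of equal size, and a FIFO schedule with delays at most $\tb$, such that for every input
\[
\mu_j^t=\sum_{a=1}^m\theta_a\sigma_a\qquad\text{for all $v_j$ and all $t\in S$},
\]
where $\sigma_a$ is the mean of the input over group $a$. The groups can be taken arbitrarily large.
\end{theorem}
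\begin{proof}
See Appendix~\ref{ap:exact}.
\end{proof}

\begin{remark}
The schedule is fixed before the input is chosen. At the times in $S$, the states $(y_j^t,w_j^t)$ are exactly those produced by the constant input $\sum_a\theta_a\sigma_a$. Hence, for nonuniform $\theta$, no function of these states can bound the error, even if the digraph and the schedule are known. A longer period between snapshots, as in~\cite{prakash}, does not help. Rules that also inspect the inputs or the messages are not covered.
\end{remark}

\begin{corollary}\label{co:admm}
Fix $\tb\ge1$ and $D\ge2$. Take the network of Theorem~\ref{th:exact} for $S=\{W,2W\}$, and use its schedule in every inner loop. Put $\pi_i=m\theta_a/n$ for $v_i$ in group $a$. For all $\epsilon,\rho>0$, AsyAD-ADMM with the snapshot rule has the following properties.
\begin{enumerate}
\item For any closed proper convex costs, every inner loop stops at time $2W$. From $k=1$ on, the iterates are those of exact consensus ADMM for minimizing $\sum_i\pi_if_i(x)$.
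\item Let $f_i(x)=\frac12(x-b_i)^2$, with $b_i=1$ in group $1$ and $b_i=0$ elsewhere, so that $\sum_if_i$ is minimized at $1/m$. From every initialization, $x_i^k\to\theta_1$, $z_i^k\to\theta_1$, and
\[
\lim_{k\to\infty}\Gamma^k\ge\frac n2\Big(\theta_1-\frac1m\Big)^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The spread on $\{W\}$ is zero, so the loop stops at time $2W$. Every node then outputs
\[
\zeta^{k+1}=\sum_i\pi_i\big(x_i^{k+1}+\lambda_i^k/\rho\big).
\]
With this output, \eqref{eq:x}--\eqref{eq:l} are the ADMM steps for the objective $\sum_i\pi_if_i(x_i)$ and the constraints $\sqrt{\pi_i}(x_i-\zeta)=0$, with multipliers $\sqrt{\pi_i}\lambda_i$. This proves 1).

For $k\ge1$, \eqref{eq:l} gives $\sum_i\pi_i\lambda_i^k=0$. In 2) we have $x_i^{k+1}=(b_i+\rho\zeta^k-\lambda_i^k)/(1+\rho)$, and therefore
\[
\zeta^{k+1}=\frac{\theta_1+\rho\zeta^k}{1+\rho},\qquad
\lambda_i^{k+1}=\frac{\lambda_i^k+\rho(b_i-\theta_1)}{1+\rho}.
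\]
Thus $\zeta^k\to\theta_1$, $\lambda_i^k\to b_i-\theta_1$ and $x_i^k\to\theta_1$. A saddle point is given by the minimizer $X^*=z^*$ of $F$ on $\mathcal C$ and $\lambda^*=-\nabla F(X^*)$. Finally, $\Gamma^k$ tends to $F(\theta_1\one)-F(X^*)$, which is at least $F(\theta_1\one)-F(\one/m)=\frac n2(\theta_1-\frac1m)^2$.
\end{proof}

\begin{remark}
Neither the network nor the iterates depend on $\epsilon$. For $\theta_1\ne1/m$, the bound \eqref{eq:claim} therefore fails, and it still fails if $O(\sqrt n\,\epsilon)$ is replaced by any quantity that vanishes with $\epsilon$. Letting the tolerance decrease with $k$ changes nothing. The primal and dual residuals tend to zero, so the outer stopping criterion gives no warning. The error $\theta_1-1/m$ can be made arbitrarily close to the whole range of the data.
\end{remark}

\subsection{The number of windows needed}

The digraph in Theorem~\ref{th:exact} grows with $S$. On networks of bounded size, repeated tests do carry information, and the next two theorems measure how much. A \emph{window of length $\ell$} is a set of $\ell$ consecutive times. We put
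\[
h=\tb+1-\ell .
\]

\begin{theorem}[Upper bound]\label{th:upper}
Let $1\le\ell\le\tb+1$. Let $S$ be the union of $r\ge1$ windows of length $\ell$ ending at times $t_1,\dots,t_r$, where $t_1\ge\tb$ and $t_{s+1}\ge t_s+\tb+1$. For every digraph, every schedule with delays at most $\tb$ and every scalar input,
\[
\operatorname{dist}\big(\mu^\star,[\mu_{\min}(S),\mu_{\max}(S)]\big)\le(1-d^{-h})^r\Delta,
\]
where $d=\max_jd_j\le n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

\begin{remark}
For $h=0$ the right-hand side vanishes. This case also follows from~\cite[Lemma 4.1]{prakash}. Together with Theorem~\ref{th:exact}, it gives a characterization. For a finite nonempty $S\subset\{3,4,\dots\}$, the sampled ratios bracket the average for all digraphs, schedules and inputs if and only if $S$ contains $\tb+1$ consecutive times.
\end{remark}

\begin{theorem}[Lower bound]\label{th:lower}
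Let $1\le\ell\le\tb$ and $0<\epsilon\le1/10$, and put $H=\lceil17(\tb+1)/\epsilon\rceil$. For every even $n\ge22hH$ there exist a strongly connected digraph with $n$ nodes and diameter at most $2h+2$, a periodic FIFO schedule with delays at most $\tb$, and an input in $\{0,1\}^n$ with $\mu^\star\ge5/11$, such that the following holds. We have $0\le\mu_j^t<\epsilon$ for all $v_j$ and all times
\[
t\le T:=\frac\epsilon4\Big(\frac n{5H}\Big)^h
\]
that lie in a window of length $\ell$ ending at a positive multiple of $\tb+1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

To compare the two bounds, let $S_r$ be the union of the windows of length $\ell$ ending at $\tb+1,\dots,r(\tb+1)$. Let $r(n)$ be the least $r$ for which a spread below $\epsilon$ on $S_r$ implies
\[
\operatorname{dist}\big(\mu^\star,[\mu_{\min}(S_r),\mu_{\max}(S_r)]\big)\le1/3
\]
for all strongly connected digraphs with at most $n$ nodes, all schedules with delays at most $\tb$, and all inputs with $\Delta\le1$.

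\begin{corollary}\label{co:theta}
For fixed $1\le\ell\le\tb$ and $0<\epsilon\le1/10$, we have $r(n)=\Theta(n^{\tb+1-\ell})$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:upper} gives $r(n)\le\lceil n^h\ln3\rceil$. Since $5/11-1/10>1/3$, Theorem~\ref{th:lower} gives $r(n)>\lfloor T/(\tb+1)\rfloor$ for large even $n$. Moreover, $r(n)$ is nondecreasing.
\end{proof}

\begin{remark}
The same order holds for snapshots taken at the multiples of $W$. Theorem~\ref{th:upper} applies to them directly. In Theorem~\ref{th:lower} with $\ell=1$ we may take $D\le2\tb+2$, so that $W$ is a multiple of $\tb+1$ and at most $2(\tb+1)^2$. The snapshot test then passes $\Omega(n^{\tb})$ times in a row while every sampled ratio is wrong by more than a third of the input range.
\end{remark}

\subsection{Convergence analysis with the window rule}

\begin{theorem}\label{th:rate}
Consider AsyAD-ADMM with the window rule, for closed proper convex costs such that $L$ has a saddle point. Put $\eta=2\sqrt n\,\epsilon$.
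\begin{enumerate}
\item On every strongly connected digraph with delays at most $\tb$, each inner loop stops, and for all $k\ge1$
\begin{equation}\label{eq:rate}
0\le\Gamma^k\le\frac{\rho(R+k\eta)^2}{2k}+\eta\|\lambda^*\| .
\end{equation}
\item For all $\tb\ge1$ and $\epsilon,\rho>0$, there are arbitrarily large networks, with piecewise linear costs depending on $\epsilon$ and $\rho$ and a suitable initialization, for which the right-hand side of \eqref{eq:rate} is $O(\rho kn\epsilon^2)$ and
\[
\Gamma^k\ge\rho kn\epsilon^2/512\qquad\text{for all }k\ge2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rate}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:claim} in~\cite{jiang} assumes that the inner loop is accurate to $\epsilon$, and that the iterates stay bounded as they do for exact ADMM. Corollary~\ref{co:admm} refutes the first assumption. Part 2) refutes the second, even when the first is restored. Part 1) follows the usual treatment of inexact proximal methods, where errors accumulate in the same way; see Schmidt \emph{et al.}~\cite{schmidt}. In part 2) the errors are produced by ratio consensus itself.
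\end{remark}

\section{Numerical Examples}

The failure already occurs on very small networks. Both examples below are exact and can be checked by hand.

\emph{Two nodes.} Take two nodes linked in both directions, with $\tb=2$, $D=1$ and $W=3$. Delay the message of $v_2$ at time $0$ by one step. Delay the message of $v_1$ at time $1$ and that of $v_2$ at time $4$ by two steps. All other delays are zero. Table~\ref{tab} lists the resulting states.

\begin{table}[h]
\centering
\caption{Coefficients of $(y_1^0,y_2^0)$ in $2^ty_j^t$.}\label{tab}
\begin{tabular}{c|cccccc}
$t$&1&2&3&4&5&6\\\hline
$v_1$&(1,0)&(2,3)&(3,4)&(6,8)&(6,8)&(22,24)\\
$v_2$&(1,1)&(1,1)&(3,4)&(10,8)&(16,16)&(22,24)
\end{tabular}
\end{table}

For every input the spread at time $3$ is zero, and both nodes output $(11y_1^0+12y_2^0)/23$ at time $6$. As in Corollary~\ref{co:admm}, AsyAD-ADMM is then exact ADMM for $11f_1+12f_2$.

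\emph{Three nodes.} Take the complete digraph on three nodes, with $\tb=1$, $W=2$ and $y^0=(4,-1,-1)$. Every message has delay one, except that the messages $v_2\to v_1$, $v_1\to v_2$ and $v_1\to v_3$ at time $0$ have delay zero. At times $1,2,3,4$ all three nodes have the same state, and their common ratios are
\[
3/2,\quad0,\quad18/17,\quad18/47 .
\]
The snapshot rule outputs $18/47$, whereas the average is $2/3$. Scaling the input scales the error and leaves the spread at zero. The window rule tests the values $3/2$ and $0$, which bracket the average.

\section{Conclusions and Future Directions}

Under worst-case delays, a snapshot of the ratios gives no accuracy guarantee in terms of $\epsilon$, and the delays can change the objective that AsyAD-ADMM minimizes. A window of $\tb+1$ samples restores the guarantee. At a fixed small relative tolerance, each sample removed from that window multiplies the number of windows needed by a factor of order $n$.

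Our lower bounds use adversarial schedules, and the general constructions use dense digraphs. They say nothing about the probability of a false stop under random delays. It also remains open whether Theorem~\ref{th:upper} is tight on digraphs of bounded degree, and whether similar limits hold for the randomized quantized inner loop of~\cite{rikos}.

\appendices

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}

The idea is to cancel the state of every node just before a run of sampling times, and to keep the remaining mass in transit until the run ends.

List the nonnegative integers outside $S$ as $t_0<t_1<\cdots$. The hypotheses give $t_0=0$, $t_1=1$, $t_2=2$ and $t_{i+1}-t_i\le\tb+1$. Choose $K$ with $t_K>\max S$.

\emph{Step 1: parameters.} Choose an integer $q\ge2$ so large that $\kappa=(q-1)/(q+m-1)$ satisfies $\kappa^K>1-m\min_a\theta_a$. Let
\[
Q=\kappa I+(1-\kappa)\one\one\T/m\in\mathbb R^{m\times m}.
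\]
Its diagonal entries are $q/(q+m-1)$, and its other entries are $1/(q+m-1)$. For $0\le i\le K$ define
\[
c^i=Q^{-i}\theta=\one/m+\kappa^{-i}(\theta-\one/m).
\]
The entries of $c^i$ are rational and sum to one, and they are positive by the choice of $q$. Let $U$ be any positive integer such that all $Uc_a^i$ are integers.

\emph{Step 2: the digraph.} The nodes are the tuples
\[
(a,\alpha,\beta,u)\in[m]\times[q]\times[q]\times[U],
\]
where $a$ is the group. There is a link from $(a,\alpha,\beta,u)$ to a different node $(a',\alpha',\beta',u')$ if and only if $a'=a$ or $\alpha'=\beta$. Thus each group is a clique, and the links between groups follow the de Bruijn shift pattern. Each node has $qU$ in-neighbors and $qU$ out-neighbors in every other group. The digraph is therefore regular, with $d_j=d:=qU(q+m-1)$. Its diameter is two, since any other group can be entered in one step.

Let $Y_{a,\beta}$ be the mean of a state $y$ over $(\alpha,u)$, and let $Y_a$ be its mean over group $a$. One step without delays gives node $(a,\alpha,\beta,u)$ the value
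\begin{equation}\label{eq:step}
\frac{qY_a+\sum_{b\ne a}Y_{b,\alpha}}{q+m-1}.
\end{equation}
Averaging \eqref{eq:step} over $\alpha$ shows that after one such step from $y^0$ we have $Y_{a,\beta}=(Q\sigma)_a$ for every $\beta$. After two steps, every node of group $a$ holds $(Q^2\sigma)_a$. On states that are constant within groups, \eqref{eq:step} is multiplication by $Q$.

\emph{Step 3: the schedule.} Messages sent before time $2$, or from time $t_K$ on, have delay zero. For $2\le i<K$ and each node $v_j$, fix a set $E_j^i\subset\mathcal N_j^-\cup\{v_j\}$ that contains $v_j$ and has exactly $Uc_b^i$ nodes in group $b$, for each $b$. This is possible because $1\le Uc_b^i\le U$.

A message sent to $v_j$ at a time in $[t_i,t_{i+1})$ has delay zero if its sender is in $E_j^i$. Otherwise it arrives at time $t_{i+1}$. All delays are at most $\tb$, the schedule is FIFO, and nothing is in transit at any time $t_i$.

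\emph{Step 4: the states.} Subtracting a constant from the input subtracts the same constant from every ratio. We may therefore assume $\theta\T\sigma=0$, and we must show that $y^t=0$ for $t\in S$.

We prove by induction on $i\in\{2,\dots,K\}$ that at time $t_i$ every node of group $a$ holds $(Q^i\sigma)_a$. Step 2 covers $i=2$, and also the inductive step when $t_{i+1}=t_i+1$. Suppose that $t_{i+1}>t_i+1$. Since $Q$ is symmetric, every node satisfies
\[
y_j^{t_i+1}=\frac1d\sum_{v_l\in E_j^i}y_l^{t_i}=\frac Ud(c^i)\T Q^i\sigma=\frac Ud\theta\T\sigma=0 .
\]
From then until just before $t_{i+1}$, the nodes send and receive only zeros. So $y^t=0$ for $t_i<t<t_{i+1}$.

At time $t_{i+1}$, node $v_j$ receives the messages sent at time $t_i$ from outside $E_j^i$, together with some zeros. The contributions from $E_j^i$ sum to zero, so its new value equals the result of a full step without delays, namely $(Q^{i+1}\sigma)_a$. This completes the induction.

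Every $t\in S$ lies strictly between $t_i$ and $t_{i+1}$ for some $2\le i<K$, which proves the identity. The groups can be enlarged by replacing $U$ with a multiple.

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

Call the token of (P3) \emph{seen} if it is at a node at some time in $S$. Fix $s$ and condition on its path before time $t_s-\tb$. This part of the path covers all earlier windows.

The token is never in transit at more than $\tb$ consecutive times, so there is a first time $t'\in[t_s-\tb,t_s]$ at which it is at a node. If $t'$ belongs to the $s$th window, the token is seen. Otherwise it is seen provided that it stays put for the next $t_s-\ell+1-t'\le h$ moves. This has conditional probability at least $d^{-h}$. Hence, from any starting node, the token is never seen with probability at most $(1-d^{-h})^r$.

Put $M=\mu_{\max}(S)$. The process $\xi=y-Mw$ obeys \eqref{eq:rc}, and $\xi_j^t\le0$ for $t\in S$. By (P2), $M\ge\min_iy_i^0$, so $\xi^0\le\Delta\one$.

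Let $\hat\xi$ obey \eqref{eq:rc} from $\hat\xi^0=\Delta\one$, except that all node values are set to zero at each time in $S$, before anything is sent. By (P1) and induction, $\xi\le\hat\xi$ at every node and in every message. At time $t_r$, the total of $\xi$ over nodes and messages is $n(\mu^\star-M)$. The total of $\hat\xi$ is $\Delta$ times the sum, over starting nodes, of the probability that the token is never seen. Therefore
\[
\mu^\star-M\le(1-d^{-h})^r\Delta .
\]
Applying this to $-y^0$ gives the corresponding bound for $\mu_{\min}(S)-\mu^\star$.

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

The digraph has two halves that exchange very little mass. One half keeps almost all of its mass in transit during the windows, so that a small inflow from the other half determines its ratios.

\emph{Step 1: construction.} Put $N=n/2-hH$ and $\gamma=2H/N$. Then $N\ge10hH$, $N\ge5n/11$ and $\gamma\le1/5$. Also $\gamma\le5H/n$, so $T\gamma^h\le\epsilon/4$.

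The halves $A$ and $B$ consist of layers $A_0,\dots,A_h$ and $B_0,\dots,B_h$. The layers $A_0$ and $B_0$ have $N$ nodes each, and all other layers have $H$ nodes. The links are as follows.
\begin{itemize}
\item For $0\le i<h$, each node of $A_i$ links to all other nodes of $A_0\cup A_{i+1}$, and each node of $B_i$ links to all other nodes of $B_0\cup B_{i+1}$.
\item Each node of $A_h$ links to all of $B$.
\item Each node of $B_h$ links to all of $A_0$.
\end{itemize}
Thus $N\le d_j\le2N$ for every node. Any node of $A_0$ can reach, and can be reached from, every node in at most $h+1$ steps. So the diameter is at most $2h+2$.

A message between two nodes of $B$ arrives at the first later time that is congruent to $1$ modulo $\tb+1$. All other messages have delay zero. The input is $1$ on $B_0$ and $0$ elsewhere, so $\mu^\star=N/n\ge5/11$. All times below are at most $T$.

\emph{Step 2: few tokens change halves.} Start a token in $A_0$ or in $B_0$. Let $p_i^s$ be the probability that, after $s$ moves, it is in layer $i$ and has never left its half. These probabilities do not depend on the delays. We have $p_0^s\le1$. For $i\ge1$ we have $p_i^0=0$ and
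\[
p_i^{s+1}\le\tfrac12p_i^s+\tfrac HN\,p_{i-1}^s .
\]
By induction, $p_i^s\le\gamma^i$. The token can leave its half only from layer $h$, and it makes at most $t$ moves before time $t$. So it has left by time $t$ with probability at most $t\gamma^h\le\epsilon/4$.

\emph{Step 3: weights.} Let $\omega_i^t$ be the sum of $w_j^t$ over $A_i$. A token started in $A_0$ meets no delay while it stays in $A$. It is therefore in $A_0$ at time $t$ with probability at least
\[
1-\frac\epsilon4-\sum_{i\ge1}\gamma^i\ge\frac12 .
\]
Hence $\omega_0^t\ge N/2$. For $i\ge1$ we have $\omega_i^0=H$ and $\omega_i^{t+1}\ge\frac H{2N}\omega_{i-1}^t$. By induction, $\omega_i^t\ge\frac N2(\frac H{2N})^i$. Every node of $B$ hears all of $A_h$ without delay, so
\begin{equation}\label{eq:w}
w_j^t\ge\frac14\Big(\frac H{2N}\Big)^h\qquad(v_j\in B,\ t\ge1).
\end{equation}

\emph{Step 4: ratios in $A$.} By Step 2, the sum of $y_j^t$ over $A_0$ is at most $N\epsilon/4$. By symmetry, all nodes of $A_0$ have the same state. Their ratio is thus at most $(N\epsilon/4)/(N/2)=\epsilon/2$. The other nodes of $A$ start at ratio zero and hear only nodes of $A$. By (P2), their ratios are also at most $\epsilon/2$.

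\emph{Step 5: ratios in $B$.} The values $y_i^s$ are nonnegative and have sum at most $N$ at each time, and $d_i\ge N$. So \eqref{eq:rc} gives $y_j^t\le\tb+1$ for all $j$ and $t$.

Let $t$ lie in the window ending at $s(\tb+1)$, and put $t'=(s-1)(\tb+1)+1$. Then $h\le t-t'\le\tb$. At times $t'+1,\dots,t$, a node $v_j\in B$ receives messages only from $A_h$. By Step 4, these make a nonpositive contribution to $y_j-\frac\epsilon2w_j$. Consequently,
\[
y_j^t-\tfrac\epsilon2w_j^t\le d_j^{-(t-t')}y_j^{t'}\le(\tb+1)N^{-h}.
\]
Dividing by $w_j^t$ and using \eqref{eq:w}, we obtain
\[
\mu_j^t\le\frac\epsilon2+4(\tb+1)\Big(\frac2H\Big)^h\le\frac\epsilon2+\frac{8(\tb+1)}H<\epsilon .
\]
All ratios are nonnegative, so the proof is complete.

\section{Proof of Theorem~\ref{th:rate}}\label{ap:rate}

\emph{Part 1).} Each inner loop stops because the ratios converge. When it stops, the coordinatewise extremes on the tested window define a box of diameter less than $\epsilon$. This box contains the average by Theorem~\ref{th:upper} with $h=0$, and it contains all outputs by (P2). So $z^k\in\mathcal C$ for $k\ge1$, and each $z_i^k$ is within $\epsilon$ of the average of the inputs. By \eqref{eq:l}, the stacked input equals $z^k+\lambda^k/\rho$.

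Let $J$ be the orthogonal projection onto the vectors with $n$ equal blocks. At a saddle point, $X^*=z^*\in\mathcal C$, so $\|(I-J)X^*\|\le\sqrt n\,\epsilon$. Also $\lambda^*$ is normal to $\mathcal C$ at $z^*$. Since $\mathcal C$ is invariant under translations in the range of $J$, we get $J\lambda^*=0$. Define
\[
a^k=z^k-X^*,\quad b^k=(\lambda^k-\lambda^*)/\rho,\quad u^k=a^k+b^k,
\]
and put $\nu_k=\|u^k\|$. For $k\ge1$, the vector
\[
e^k:=a^k-Ju^k=z^k-J(z^k+\lambda^k/\rho)-(I-J)X^*
\]
has norm at most $\eta$.

The function $\Phi(X)=F(X)-F(X^*)+(\lambda^*)\T(X-X^*)$ is convex and nonnegative, and $\Phi(X^*)=0$. By \eqref{eq:l}, $X^{k+1}-X^*=u^{k+1}-b^k$. The optimality condition of \eqref{eq:x} then reads $\rho(a^k-u^{k+1})\in\partial\Phi(X^{k+1})$. Hence
\begin{align}
\Phi(X^{k+1})/\rho&\le(a^k-u^{k+1})\T(u^{k+1}-b^k)\nonumber\\
&\le\nu_k\nu_{k+1}-\nu_{k+1}^2-(a^k)\T b^k.\label{eq:one}
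\end{align}
For $k=0$, use $\nu_0\nu_1\le(\nu_0^2+\nu_1^2)/2$ and $\nu_0^2-2(a^0)\T b^0=R^2$. This gives $\Phi(X^1)/\rho\le(R^2-\nu_1^2)/2$, and in particular $\nu_1\le R$.

For $k\ge1$, we have $a^k=Ju^k+e^k$ and $b^k=(I-J)u^k-e^k$. Since $2J-I$ is orthogonal,
\[
-(a^k)\T b^k=(e^k)\T(2J-I)u^k+\|e^k\|^2\le\eta\nu_k+\eta^2 .
\]
Substituting this into \eqref{eq:one} gives $0\le(\nu_{k+1}+\eta)(\nu_k+\eta-\nu_{k+1})$. So $\nu_{k+1}\le\nu_k+\eta$, and thus $\nu_k\le R+(k-1)\eta$. A second use of \eqref{eq:one} yields
\[
\Phi(X^{k+1})/\rho\le\tfrac12(\nu_k^2-\nu_{k+1}^2)+\eta(R+k\eta).
\]
Summing, we obtain $\sum_{s=1}^k\Phi(X^s)\le\rho(R+k\eta)^2/2$.

Finally, $\Gamma^k=\Phi(\bar X^k)-(\lambda^*)\T(\bar z^k-X^*)$, and $|(\lambda^*)\T a^s|=|(\lambda^*)\T e^s|\le\eta\|\lambda^*\|$ for $s\ge1$. Convexity of $\Phi$ gives the upper bound in \eqref{eq:rate}. The lower bound is the saddle point inequality.

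\emph{Part 2).} Use Theorem~\ref{th:exact} with $D=2$, $S=\{2W\}$, $m=2$ and $\theta=(3/4,1/4)$. Put $\beta=\epsilon/16$. Let $c_i=4\beta$ in group $1$ and $c_i=-4\beta$ in group $2$, and take
\[
f_i(x)=\rho(\beta|x|-c_ix),\qquad z^0=0,\qquad\lambda^0=\rho c .
\]
Set $X^*=z^*=2c$ and $\lambda^*=3\rho c/4$. Each $x_i^*$ minimizes $\beta|x|-c_ix/4$, and $z^*$ maximizes $c\T z$ on $\mathcal C$. So this is a saddle point, and $F(X^*)\le F(0)=0$. Both $R$ and $\|\lambda^*\|/\rho$ are $O(\sqrt n\,\epsilon)$, which gives the stated order of the right-hand side of \eqref{eq:rate}.

Consider an input of the form $c+\xi\one$ with $\xi\in\mathbb R$. Its range is $\epsilon/2$, so by (P2) the window rule stops at time $2W$. By Theorem~\ref{th:exact}, every node outputs $\xi+2\beta$.

The first iteration therefore gives $x_i^1=0$, $z_i^1=2\beta$ and $\lambda_i^1=\rho(c_i-2\beta)$. By induction, for all $k\ge1$,
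\[
x_i^{k+1}=z_i^{k+1}=z_i^k+\beta,\qquad\lambda^{k+1}=\lambda^1 .
\]
Thus $x_i^k=(k+1)\beta$ for $k\ge2$, and $\bar x_i^k\ge k\beta/2$ for $k\ge2$. The vectors $\bar X^k$ and $\bar z^k$ are multiples of $\one$, and $c\T\one=0$. Hence, for $k\ge2$,
\[
\Gamma^k=n\rho\beta\,\bar x_1^k-F(X^*)\ge\frac{\rho kn\beta^2}2=\frac{\rho kn\epsilon^2}{512}.
\]

\end{document}
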